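# How Sparse Can a Pairwise Ranker Be? Ties, Small Losses, and the Optimality of FenchelRank

Claude

*Autonomous unpublished manuscript*

**Abstract**—FenchelRank minimizes a pairwise squared hinge loss over an $\ell_1$-ball of radius $r$ and is known to reach accuracy $\epsilon$ with $O(r^2/\epsilon)$ features. This bound treats document pairs as unrelated examples, and for such examples it is optimal. We ask what changes because the pairs come from lists. The answer depends on a number $\kappa$, the optimal loss plus the ratio of tied to comparable pairs, which can be as small as order $1/r$. We prove that the unmodified algorithm stops after $O(r^2\kappa/\epsilon)$ iterations for all $\epsilon\le\kappa$. We also determine, up to constant factors, how many features an $\epsilon$-accurate ranker needs in the worst case. Inside the ball the number is $r^2\min(\kappa/\epsilon,\kappa^2/\epsilon^2)$, and FenchelRank with a suitable radius attains it. A ranker that may leave the ball needs $r^2(1+L/\epsilon)^2\ln(1+\kappa\epsilon/(L+\epsilon)^2)$ features for $\epsilon\le\kappa$, where $L$ bounds the optimal loss.

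**Index Terms**—Learning-to-rank, sparse models, Frank–Wolfe algorithm, exact line search, lower bounds

## 1 Introduction

A ranker that uses few features is cheap to evaluate and easy to inspect. Lai et al. [1] learn such rankers with FenchelRank, which adds at most one feature per iteration and is $\epsilon$-accurate after $16r^2/\epsilon$ iterations. Their proof uses one fact about the data: the pairwise feature differences lie in $[-1,1]$. It therefore applies equally to classification, and cannot tell whether ranking is easier.

The following example suggests that it is. In classification, every example may have margin exactly one. The loss is then zero, yet every example is sensitive to the noise caused by dropping features. Now suppose that many pairs in one list have a score difference near one. The documents must then crowd into a few score intervals, so many other pairs have a difference near zero. Those pairs are penalized unless their labels are tied. Thus a ranker with small loss on a list with few ties has few sensitive pairs.

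Our contributions are as follows:

1) We improve the iteration bound of FenchelRank from $O(r^2/\epsilon)$ to $O(r^2\kappa/\epsilon)$, a gain of up to order $r$. We assume nothing about the features beyond boundedness.

2) We give matching upper and lower bounds on the number of features in terms of radius, optimal loss, ties and accuracy.

3) We show that the gain depends on the exact line search of [1]. It fails for the closed-form step that this line search replaced.

## 2 Related Work

Two lines of work are closest to ours.

The first concerns greedy minimization of smooth losses. FenchelRank follows the framework of [2] and is an instance of the Frank–Wolfe method [3], [4]. Shalev-Shwartz et al. [5] showed that order $r^2/\epsilon$ features are sufficient, and in general necessary, for smooth losses. Our hard instances adapt their use of noisy copies of one signal. The optimization rate in [6] for fully corrective boosting with the squared hinge is also $O(1/t)$. Faster Frank–Wolfe rates are known under growth, complementarity or sharpness conditions [7], [8], [9], none of which we impose.

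The second concerns small losses. With margin $\gamma$, order $\gamma^{-2}\ln(1/\epsilon)$ base classifiers give error $\epsilon$ [10], [11]; see [12] for sparsification that preserves the minimum margin. Axiotis and Sviridenko [13] improved the tradeoff between sparsity and error for logistic regression by bounding the curvature in terms of the loss. We borrow this idea. For the squared hinge, however, no such bound holds example by example. We obtain one from the list structure, by an elementary form of the "123 theorem" of Alon and Yuster [14]. We also use Maurey's sampling argument [15], in the manner of [11]. We know of no earlier sparsity bound that depends on ties.

## 3 Notations

Each query has a list of documents with features in $[0,1]^m$ and labels from an ordered set. We allow any number of relevance levels, whereas [1] uses five. Two documents of one query are *comparable* if their labels differ. Each of the $p$ comparable pairs gives a row of $K\in[-1,1]^{p\times m}$, namely the features of the better document minus those of the worse.

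We write $\mathbb E$ and $\mathbb P$ for averages and fractions over these pairs, and $x_+=\max(x,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

TABLE 1. List of Notations

| Notation | Meaning |
|---|---|
| $z=Kw$, $\ \xi=(1-z)_+$ | margins and residuals of a ranker $w$ |
| $f(w)=\mathbb E\,\xi^2$ | pairwise squared hinge loss |
| $w^*,z^*,\xi^*,f^*$ | a minimizer over $\lVert w\rVert_1\le r$, its margins, residuals and loss |
| $n_{q,\ell}$ | number of documents of query $q$ with label $\ell$ |
| $\tau=\frac1p\sum_{q,\ell}n_{q,\ell}^2$ | tie ratio |

Each document counts as tied with itself. Lists of $n$ documents with distinct labels have $\tau=2/(n-1)$, and so do lists with $n$ levels of equal size. Throughout, $r\ge1$, and $\kappa$ is any number with
$$\min(1,f^*+\tau)\le\kappa\le1. \tag{1}$$

## 4 Problem Statement

Minimizing $f$ over $\|w\|_1\le r$ is problem (3) of [1]. We call $w$ *$\epsilon$-accurate* if $f(w)\le f^*+\epsilon$.

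For $0\le L\le\kappa$, consider all data sets that satisfy (1) and $f^*\le L$. Let $s_{\rm in}$ be the least $k$ such that each of them has an $\epsilon$-accurate ranker with at most $k$ nonzero weights and $\|w\|_1\le r$. Define $s_{\rm all}$ in the same way, but without the norm constraint on the sparse ranker. The second quantity is natural because multiplying $w$ by a positive constant does not change its ranking. Our aim is to determine both as functions of $r,L,\kappa,\epsilon$.

## 5 The Algorithm and the List Structure

### 5.1 Overview

Algorithm 1 is FenchelRank, written without rescaling the ball. Ties in Lines 1 and 3 may be broken arbitrarily.

**Algorithm 1.** FenchelRank [1]

Input: $K$, radius $r$, tolerance $\epsilon$. Initialize $w=0$ and repeat:

1. Choose $v\in\{\pm re^1,\dots,\pm re^m\}$ maximizing $g=\langle\nabla f(w),w-v\rangle$.
2. If $g\le\epsilon$, return $w$.
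3. Replace $w$ by a minimizer of $f$ on the segment $[w,v]$.

The *duality gap* $g$ is at least $f(w)-f^*$ by convexity, so the output is $\epsilon$-accurate. After $t$ updates, $w$ has at most $t$ nonzero weights.

### 5.2 Counting Pairs with Small Margins

**Lemma 1.** *For every $w$ and every $\lambda\ge1$,*
$$\mathbb P(z\le\lambda)\le7\lambda\big(\tau+\mathbb P(z<\tfrac12)\big). \tag{2}$$
*Consequently,*
$$\mathbb P(z^*\le\lambda)\le28\lambda\kappa\qquad\text{and}\qquad\kappa\ge\frac1{28r}. \tag{3}$$

**Proof.** Let $c_{q,i}$ count the documents of query $q$ with score in $[i/2,(i+1)/2)$. Two documents in the same interval are tied, or form a comparable pair with $|z|<1/2$. Hence
$$\sum_{q,i}c_{q,i}^2\le p\tau+2p\,\mathbb P(|z|<\tfrac12).$$
Scores at distance at most $\lambda$ lie in intervals whose indices differ by at most $\lceil2\lambda\rceil$. This leaves $2\lceil2\lambda\rceil+1\le7\lambda$ possible offsets $d$. For each of them, Cauchy–Schwarz gives $\sum c_{q,i}c_{q,i+d}\le\sum c_{q,i}^2$. Counting ordered pairs, we get
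$$2\,\mathbb P(|z|\le\lambda)\le7\lambda\big(\tau+2\,\mathbb P(|z|<\tfrac12)\big).$$
Together with $\mathbb P(z<-\lambda)\le\mathbb P(z\le-\frac12)$, this proves (2).

The first part of (3) is trivial if $\kappa=1$. Otherwise it follows from (1), (2) and $\mathbb P(z^*<\frac12)\le4f^*$. For the second part, take $\lambda=r$ and note that $z^*\le r$. □

### 5.3 Bounding the Curvature by the Duality Gap

Lemma 1 already bounds the fraction of sensitive pairs by a multiple of $f(w)+\tau$. That estimate alone would leave an extra term $r^2\ln(1/\kappa)$ in the iteration count. The next lemma removes it.

**Lemma 2.** *If $\|w\|_1\le r$ and $w$ has duality gap $g>0$, then*
$$\mathbb P(z\le2)\le560\max(\kappa,\sqrt{\kappa g}).$$

**Proof.** We may assume $\kappa<1$, so that $\tau\le\kappa$. Every pair satisfies
$$2\xi(z^*-z)=\xi^2-\xi^{*2}+(\xi-\xi^*)^2+2\xi(z^*-1)_+.$$
The left side averages to $\langle\nabla f(w),w-w^*\rangle\le g$, and $f(w)\ge f^*$. Therefore, for every $b>0$,
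$$g\ge2\,\mathbb E\,\xi(z^*-1)_+\ge b\big(\mathbb P(z<\tfrac12)-\mathbb P(z^*\le1+b)\big).$$
Using (3) and $b=\sqrt{g/(28\kappa)}$, we obtain $\mathbb P(z<\frac12)\le28\kappa+11\sqrt{\kappa g}$. Now apply (2) with $\lambda=2$. □

## 6 Theoretical Analysis

### 6.1 Convergence Rate

**Theorem 1.** *For $0<\epsilon\le\kappa$, FenchelRank stops after $O(r^2\kappa/\epsilon)$ iterations.*

The algorithm does not need to know $\kappa$.

**Proof.** Consider an iteration with gap $g>0$, and let $M=560\max(\kappa,\sqrt{\kappa g})$. The entries of $K(v-w)$ are at most $2r$ in absolute value. For $0\le\mu\le1/(2r)$, pairs with $z>2$ therefore keep zero loss at $w+\mu(v-w)$. For the other pairs we use $(1-z-\delta)_+^2\le\xi^2-2\xi\delta+\delta^2$. By Lemma 2,
$$f(w+\mu(v-w))\le f(w)-\mu g+4r^2\mu^2M. \tag{4}$$

Since $f(w)\le f(0)=1$, we have $g\le4r$, and (3) gives $g/\kappa\le112r^2$. Hence
$$\mu=\frac{g}{8r^2M}\le\frac{\sqrt{g/\kappa}}{4480r^2}\le\frac1{2r}$$
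is admissible in (4). Exact line search does at least as well as this step.

Put $A=8960r^2$. Let $x_t=(f(w_t)-f^*)/\kappa$ and $\gamma_t=g_t/\kappa\ge x_t$, where $w_t$ is the iterate after $t$ updates. We have shown that
$$x_t-x_{t+1}\ge\frac1A\min\big(\gamma_t^2,\gamma_t^{3/2}\big). \tag{5}$$

If $x_t=0$, then $g_t=0$ and the algorithm stops. Otherwise there are three phases.

1. While $x_t>1$, (5) and the convexity of $x^{-1/2}$ show that $x_t^{-1/2}$ grows by at least $1/(2A)$ per update. This lasts at most $\lceil2A\rceil$ updates.
2. Once $x_t\le1$, the quantity $1/x_t$ grows by at least $1/A$ per update. After $\lceil A\kappa/\epsilon\rceil$ more updates, $x_t\le\epsilon/\kappa$.
3. Every later update has $\gamma_t>\epsilon/\kappa$, so it lowers $x_t$ by at least $(\epsilon/\kappa)^2/A$. There are at most $A\kappa/\epsilon$ such updates.

The total is at most $4A\kappa/\epsilon+2$. □

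### 6.2 The Optimal Number of Features

Let
$$\eta=\frac{\epsilon}{L+\epsilon},\qquad R=\frac{\kappa\eta^2}{\epsilon},\qquad c_0=\frac{e^{-8}}{576}.$$

**Theorem 2.** *Let $0\le L\le\kappa\le1$, $r\kappa\ge120$ and $0<\epsilon\le c_0/4$. If $\epsilon\ge\kappa$, then*
$$s_{\rm in}\asymp s_{\rm all}\asymp\frac{r^2\kappa^2}{\epsilon^2}.$$
*If $\epsilon\le\kappa$, then*
$$s_{\rm in}\asymp\frac{r^2\kappa}{\epsilon},\qquad s_{\rm all}\asymp\frac{r^2}{\eta^2}\ln(1+R).$$
*In both cases FenchelRank, run with a suitable radius at most $r$, attains the order of $s_{\rm in}$.*

By (3), no data set has $r\kappa<1/28$. The condition on $r\kappa$ thus excludes only a constant-factor range. We prove the upper bounds here and the lower bounds in Section 6.3.

**Proof of the upper bounds.** *Case $\epsilon\ge\kappa$.* If $\epsilon\le60\kappa$, Theorem 1 with tolerance $\kappa$ suffices. Otherwise let $\lambda=\epsilon/(60\kappa)>1$. Under $w^*/\lambda$, a pair with $z^*>\lambda$ has zero loss, and any other pair has loss at most $1+\xi^{*2}$. By (3),
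$$f(w^*/\lambda)\le f^*+28\lambda\kappa\le29\lambda\kappa.$$
Take any radius $r'\le r$ in $[r/\lambda,2r/\lambda]$. By (3), $r'\ge1$. At this radius, (1) holds with $30\lambda\kappa=\epsilon/2$ in place of $\kappa$. By Theorem 1, FenchelRank with tolerance $\epsilon/2$ returns a ranker with loss at most $\epsilon$ and $O(r'^2)=O(r^2\kappa^2/\epsilon^2)$ features. When $r$ is a power of two, the grid $1,2,4,\dots,r$ used in [1] contains such a radius.

*Case $\epsilon\le\kappa$.* Theorem 1 gives $s_{\rm all}\le s_{\rm in}\lesssim r^2\kappa/\epsilon=r^2R/\eta^2$. It remains to bound $s_{\rm all}$ when $R\ge1$.

Let $\alpha=\eta/8$. Draw $k$ independent vertices of the ball, each with mean $w^*$, and let $w$ be $1+\alpha$ times their average. Put $s^2=4r^2/k$, and take $k$ large enough that $s\le\alpha/4$. For a fixed pair, $z=(1+\alpha)z^*-Y$, where $Y$ is centered with variance at most $s^2$. Hoeffding's inequality gives $\Pr(Y\ge t)\le e^{-t^2/(2s^2)}$ for $t\ge0$. Writing $E_Y$ for the expectation over the sample, we get
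$$E_Y(t+Y)_+^2\le t^2+s^2,\qquad E_Y(Y-t)_+^2\le2s^2e^{-t^2/(2s^2)}\qquad(t\ge0).$$
We distinguish three kinds of pairs.

- If $z^*\le1/2$, then $\xi^*\ge1/2$. The expected loss is at most $(1+\alpha)^2\xi^{*2}+s^2\le(1+4\alpha)\xi^{*2}$.
- If $1/2<z^*\le1-\alpha/4$, the expected loss is at most $(\xi^*-\alpha/4)^2+s^2\le\xi^{*2}$.
- If $z^*>1-\alpha/4$, then $(1+\alpha)z^*-1\ge\alpha/2+(z^*-1)_+$. The expected loss is at most $2s^2e^{-\alpha^2/(8s^2)}e^{-(z^*-1)_+^2}$.

By (3),
$$\mathbb E\,e^{-(z^*-1)_+^2}\le\sum_{j\ge1}e^{-(j-1)^2}\,\mathbb P(z^*\le j+1)\lesssim\kappa.$$
Since $\kappa s^2\le R\epsilon$, the expectation of $f(w)-f^*$ is at most
$$4\alpha L+O(R\epsilon)\,e^{-\alpha^2k/(32r^2)}.$$
The first term is at most $\epsilon/2$. So is the second, for some $k=O(r^2\eta^{-2}\ln(1+R))$ that also satisfies $s\le\alpha/4$. Some outcome of the sample is therefore $\epsilon$-accurate. □

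### 6.3 Matching Lower Bounds

We first describe the data and prove one tail estimate.

**The data.** Let $n=\lceil4/\kappa\rceil+1$, and let $\Sigma$ be the set of vectors in $\{\pm1\}^m$ with sum zero, where $m$ is even. For each $(\sigma^1,\dots,\sigma^n)\in\Sigma^n$, create a query with $n$ documents. Document $i$ has label $i$, and its $j$th feature is
$$i/r+(1+\sigma^i_j)/4\in[0,1].$$
Add two-document queries in which the better document has all features $0$ and the worse has all features $1/r$. Replicate queries so that these form a fraction $\beta$ of all pairs. For $s_{\rm in}$ we take $\beta=0$. For $s_{\rm all}$ we take a rational $\beta\in[c_0L/64,c_0L/32]$.

Given $w$, put $\rho=\sum_jw_j/r$. The two-document queries have margin $-\rho$. In the long queries, a fraction $\pi_d=2(n-d)/(n(n-1))$ of the pairs have label difference $d$. Their margins are distributed as
$$\rho d+N,\qquad N=\tfrac14\sum_jw_j(\sigma_j-\sigma'_j),$$
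where $\sigma,\sigma'$ are independent and uniform in $\Sigma$. The variable $N$ is symmetric.

**The optimum.** By Jensen's inequality,
$$f(w)\ge\beta(1+\rho)_+^2+(1-\beta)\sum_d\pi_d(1-\rho d)_+^2,$$
with equality when all weights are equal, since then $N=0$. Let $a=(1-\beta)\pi_1$, so that $\kappa/6\le a\le\kappa$ and $\beta\le a/3$. The right side is convex and differentiable in $\rho$, and equals $\beta(1+\rho)^2+a(1-\rho)^2$ on $[1/2,1]$. Its minimum is at $\rho=1-u$, where
$$u=\frac{2\beta}{a+\beta}\le\frac12,\qquad au\ge\frac{3\beta}2.$$
Thus $w^*$ may be taken to have equal weights, and it minimizes $f$ over all of $\mathbb R^m$. Moreover, $f^*\le4\beta\le L$ and $\tau\le2/(n-1)+2\beta$, so $f^*+\tau\le\kappa$.

Because $\nabla f(w^*)=0$, the excess $f(w)-f^*$ is the average of the first-order Taylor remainders of the pairs. These are nonnegative. Keeping only the pairs with $d=1$, we obtain
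$$f(w)-f^*\ge a\,E_N D(\rho-1+u+N),\qquad D(x)=\begin{cases}x^2,&x\le u,\\2ux-u^2,&x>u.\end{cases} \tag{6}$$

Fix an integer $k_0\ge16$ larger than the bound to be proved. Choose $m$ so large that, on any $j\le k_0$ coordinates, each sign pattern has probability at least $2^{-j-1}$ under the uniform distribution on $\Sigma$.

**Lemma 3.** *If $w\ne0$ has at most $k\le k_0$ nonzero weights and $0\le y\le r/4$, then*
$$\Pr(N\le-y|\rho|)\ge\tfrac1{576}\,e^{-8ky^2/r^2}.$$

**Proof.** At the cost of a factor $4$, we may replace the signs by independent uniform ones. Then $-N$ has the law of $S=\sum_ib_i\zeta_i$, a sum over at most $2k$ independent signs with $b_i\ge0$ and $B=\sum_ib_i\ge|\rho|r/2$.

Let $\theta=2y/r\le1/2$, and let $Q$ be the product measure under which each sign has mean $\theta$. Under $Q$, the variable $X=S-\theta B$ is centered. Its summands have kurtosis $(1+3\theta^2)/(1-\theta^2)\le3$, so $E_QX^4\le3(E_QX^2)^2$. Hölder's inequality gives $E_Q|X|\ge(E_QX^2/3)^{1/2}$. Also,
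$$\tfrac12E_Q|X|=E_QX_+\le\big(E_QX^2\cdot Q(X\ge0)\big)^{1/2}.$$
Hence $Q(X\ge0)\ge1/12$.

The density of $Q$ with respect to the uniform measure has second moment at most $(1+\theta^2)^{2k}$. By Cauchy–Schwarz, the uniform probability of $X\ge0$ is at least $e^{-2k\theta^2}/144$. Finally, $\theta B\ge y|\rho|$. □

**Proof of the lower bounds in Theorem 2.** Let $w$ be $\epsilon$-accurate with at most $k\le k_0$ nonzero weights. Then $f(w)\le4\beta+\epsilon<c_0/2$, so $w\ne0$. We may assume $k\ge16$, which changes only the constants. Put $y_0=r/\sqrt k$. By Lemma 3,
$$\Pr(N\le-y_0|\rho|)\ge c_0. \tag{7}$$

*Step 1: large $\epsilon$.* By (7), for each $d\le y_0$, at least a fraction $c_0$ of the pairs with label difference $d$ have margin at most zero. Since $\pi_d$ is decreasing, $y_0\ge1$ implies
$$f(w)\ge\frac{c_0}2\min\Big(1,\frac{y_0}{2n}\Big).$$
But $f(w)<c_0/2$ and $f(w)\le\kappa+\epsilon$. Hence $y_0\lesssim1+\epsilon/\kappa$ in all cases, that is,
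$$k\gtrsim r^2\min(1,\kappa^2/\epsilon^2). \tag{8}$$
This proves every claimed lower bound when $\epsilon\ge a/32$.

From now on let $\epsilon<a/32$. Then $\rho>1/4$. Indeed, otherwise the argument of $D$ in (6) is at most $-1/4$ whenever $N\le0$, and the excess is at least $a/32$.

*Step 2: a bound from the tail.* Suppose $1-1/\rho\le\nu$ for some $\nu\in[0,1]$. For $t>0$, put $y=\nu+4(u+t)$. If $N\le-y\rho$, then
$$\rho-1+u+N\le u-\rho(y-\nu)\le-t.$$
Provided $y\le r/4$, (6) and Lemma 3 give
$$k\ge\frac{r^2}{8y^2}\ln\frac{at^2}{576\,\epsilon}. \tag{9}$$

*Step 3: rankers in the ball.* Here $u=0$ and $\rho\le1$, so we may take $\nu=0$. Choose $t=40\sqrt{\epsilon/a}$. Then $y=4t<30\le r/4$, and (9) gives $k\gtrsim r^2\kappa/\epsilon$.

*Step 4: arbitrary rankers, large $R$.* Since $D(x)\ge2u(x-u)$, (6) gives $2au(\rho-1)\le\epsilon$. We may therefore take $\nu=\epsilon/(3\beta+\epsilon)\lesssim\eta$.

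Suppose $R\ge3456^2$. Then $u\le L/\kappa\le\eta/R\le\eta$. Choose $t=\eta$, so that $y\lesssim\eta$ and $y\le7\le r/4$. The logarithm in (9) is at least $\ln(R/3456)\ge\frac12\ln R$. Hence $k\gtrsim r^2\eta^{-2}\ln(1+R)$.

*Step 5: arbitrary rankers, bounded $R$.* The events $N\ge0$ and $N\le-y_0/4$ both have probability at least $c_0$. Throughout one of them, $|\rho-1+u+N|\ge y_0/8$. Since $D(x)\ge\min(x^2,u|x|)$, (6) yields
$$\epsilon\gtrsim\min(\kappa y_0^2,Ly_0),\qquad\text{so}\qquad k\gtrsim r^2\min(\kappa/\epsilon,L^2/\epsilon^2).$$
By (8) we also have $k\gtrsim r^2$. Together these give
$$k\gtrsim r^2\min(\kappa/\epsilon,\eta^{-2})=r^2\eta^{-2}\min(R,1).$$
For $R<3456^2$, this is the claimed bound. □

### 6.4 Long Lists without Ties

The data above have $\tau\asymp\kappa$. The next result shows that the term $f^*$ in (1) is also necessary, even for rankers of arbitrary norm.

**Theorem 3.** *Let $\kappa\le1$, $r\kappa\ge120$ and $0<\epsilon\le\min(\kappa,c_0/8)$. There are data sets with distinct labels in each query, $f^*\le\kappa/4$ and arbitrarily small $\tau$, on which every $\epsilon$-accurate ranker has $\Omega(r^2\kappa/\epsilon)$ nonzero weights.*

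**Proof.** Let $f_0$ be the loss of Section 6.3 with $\beta=0$. Form one list containing a document $(i,\sigma)$, with the same features as before, for each $i\le n$ and $\sigma\in\Sigma$. Label two copies of this list. Both are ordered first by $i$, and they order the documents with equal $i$ in opposite ways. Then $\tau\to0$ as $m\to\infty$.

Pairs with equal $i$ form a fraction $\pi_0\in[1/(2n),1/n]$. Since $\frac12\big((1-N)_+^2+(1+N)_+^2\big)\ge1+N^2/2$,
$$f(w)\ge\pi_0+(1-\pi_0)f_0(w)+\tfrac12\pi_0\,E[N^2\mid\sigma\ne\sigma'].$$
Equal weights with $\rho=1$ give $f^*=\pi_0\le\kappa/4$. An $\epsilon$-accurate $w$ thus has $f_0(w)\le2\epsilon$, and Step 1 applies with $2\epsilon$ in place of $\epsilon$. If $2\epsilon\ge a/32$, then (8) suffices. Otherwise $\rho>1/4$, and (7) gives $\epsilon\gtrsim\kappa y_0^2=\kappa r^2/k$. □

## 7 Discussions

*1) The step size matters.* Lai et al. suggest that exact line search can converge much faster than a closed-form step in the style of [2]. That step minimizes the global quadratic upper bound on $f$:
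$$\mu=\min\Big(1,\ \frac{g}{2\,\mathbb E\,(K(v-w))^2}\Big).$$
Theorem 1 fails for this rule. Take an integer $r\ge3$ and one query with documents $i=0,\dots,r$, where document $i$ has label $i$ and the single feature $i/r$. Then $f^*=0$ and we may take $\kappa=2/r$.

Write $w=\rho r$ and $\phi(\rho)=f(\rho r)$, and let $V\ge r^2/6$ be the mean squared label difference. One step moves $\rho$ to at most $\rho-\phi'(\rho)/(2V)$. This map is nondecreasing, because $\phi'$ is $2V$-Lipschitz. On $[1/2,1]$ we have $\phi(\rho)=2(1-\rho)^2/(r+1)$. Comparison with the orbit started at $1/2$ gives
$$1-\rho_t\ge\tfrac12(1-12/r^3)^t.$$
The loss therefore exceeds $\kappa/32$ for all $t\le r^3/24$. At accuracy $\kappa/32$, the closed-form rule can need $\Omega(r^3)$ iterations, while exact line search needs $O(r^2)$ on every data set with this $\kappa$.

*2) The logarithm of boosting disappears.* Suppose a ranker of unit $\ell_1$-norm orders all pairs correctly, and at most a fraction $\epsilon\le1/2$ of its margins are below $\gamma\le1$. Suppose also that $\tau\le\epsilon$. With $r=1/\gamma$ we have $f^*\le\epsilon$. By Theorem 1, FenchelRank misorders at most a fraction $2\epsilon$ of the pairs using $O(\gamma^{-2})$ features. The bound of [1] gives $O(\gamma^{-2}/\epsilon)$, and the classical margin argument [11] gives $O(\gamma^{-2}\ln(1/\epsilon))$.

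*3) Five relevance levels.* With five levels, $\tau\ge1/2$, so Theorem 1 does not improve the order of the bound in [1]. No method that stays in the ball can improve it, since for $\kappa=1$ our hard data use exactly five levels. Outside the ball, Theorem 2 gives three regimes for $\kappa=1$:

| Accuracy | Order of $s_{\rm all}$ |
|---|---|
| $\epsilon\le L^2$ | $r^2/\epsilon$ |
| $L^2\le\epsilon\le L$ | $r^2(L/\epsilon)^2\ln(1+\epsilon/L^2)$ |
| $L\le\epsilon$ | $r^2\ln(1/\epsilon)$ |

*4) Scope.* Our bounds are worst-case statements about the training loss, with the number of available features unrestricted. We have not optimized the constants, and we report no experiments.

## 8 Conclusion

Pairs drawn from lists cannot all lie near the hinge unless the loss is large or many labels are tied. FenchelRank exploits this fact through its exact line search. It stops after $O(r^2\kappa/\epsilon)$ iterations for $\epsilon\le\kappa$, and with a suitable radius its sparsity is worst-case optimal among rankers in the ball. On long lists without ties, allowing a larger norm does not help. On heavily tied data with small optimal loss it does, and Theorem 2 gives the exact order of the saving.
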